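# CRITICAL GAIN EXPONENTS FOR A STOCHASTIC APPROXIMATION WITH DEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

## Summary

We study the a.s. convergence of $|X_n-\theta_n|$ to zero for the procedure $X_{n+1}=X_n-a_n\Phi_n(X_n,Y_n)$ in $\mathbf R^N$, where $\theta_n$ is a slowly moving root of the mean field. We assume that $\Phi_n$ grows at most linearly, that the radial noise satisfies a Lipschitz condition, and that the mean field points toward the root, with a strength that may vanish at infinity. We prove a convergence theorem which contains the main theorem of Watanabe (1981).

Suppose further that second moments are bounded, pairwise maximal correlations are summable, and the gains are non-increasing with $\sum a_n=\infty$. Then all such models converge if and only if $\sum a_n^p<\infty$, where $p=5/3$ for $N=1$ and $p=(N+2)/(N+1)$ for $N\ge2$. If the $\phi$-coefficient between past and future is also bounded away from one, the exact exponent is $3/2$ for every $N\ge2$. If the restoring force is at least linear at infinity, it is $2$ for every $N$.

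## 1. Introduction.

Let $Y_n$ be random vectors in $\mathbf R^M$, and let $\Phi_n:\mathbf R^N\times\mathbf R^M\to\mathbf R^N$ be Borel functions. A root $\theta_n$ of $M_n(x)=\mathrm E\Phi_n(x,Y_n)$ is to be tracked by

$$X_{n+1}=X_n-a_n\Phi_n(X_n,Y_n),\qquad X_1\text{ constant},\quad a_n>0. \tag{1.1}$$

For independent observations and a fixed root $\theta$, the conditions $\sum a_n=\infty$ and $\sum a_n^2<\infty$ suffice for a.s. convergence. Besides linear growth in mean square, one needs only that $\langle x-\theta,M_n(x)\rangle$ be bounded away from zero on each annulus around $\theta$ (Gladyshev [5]).

Watanabe [15, Theorem 1] treated dependent observations under two conditions, one on pairs of observations and one saying that the past never quite determines the future. He requires an at least linear restoring force, a radial noise which is a finite sum of products $F(x)G(y)$, and a further pathwise lower bound. When the noise variance is bounded away from zero, his conditions force $\sum a_n^{8/7}<\infty$.

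Other results for dependent observations appear in [2] and [16]. The method of [7] starts from bounded iterates, and that of [1] from a Poisson equation. Closest to our setting are two more recent papers.

- Laruelle and Pagès [8] need only averaging properties of $\{Y_n\}$. They assume a Lyapunov inequality for every value of the observation, or a special multiplicative form of $\Phi$.
- Liu, Chen and Zhang [10] need only a weighted law of large numbers. They assume that $\Phi$ is Lipschitz and has a scaling limit of a prescribed form, whose mean flow is asymptotically stable.

These two papers allow other Lyapunov functions and other noises, and our theorems do not contain theirs. We need no pathwise Lyapunov inequality and no scaling limit, and the restoring force may tend to zero at infinity. Admissible gains for Markov and martingale noise are studied in [9] and [13].

Our Theorem 1 contains Watanabe's theorem and removes the three structural requirements listed above. Theorems 2 to 4 then identify the admissible gains. Consider the models satisfying H1 to H5 of Section 3, and non-increasing gains with $\sum a_n=\infty$. All models of a given class converge a.s. if and only if $\sum a_n^p<\infty$, with $p$ as follows.

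| Class | $N=1$ | $N\ge2$ |
|---|---|---|
| Summable pairwise correlations (D1) | $5/3$ | $(N+2)/(N+1)$ |
| D1, and $\phi(\text{past},\text{future})$ bounded away from 1 (D2) | $2^*$ | $3/2$ |
| D1, and a linear restoring force at infinity (H6) | $2$ | $2$ |

In the starred case the endpoint is left open: convergence of the series for some $p<2$ is sufficient, and for $p=2$ it is necessary. In particular, for $N\ge2$ Gladyshev's theorem fails for pairwise independent, $\phi$-mixing signs. Necessity refers to the whole class. As in [15], non-stationary observations and time-dependent Borel functions $\Phi_n$ are allowed, and our examples use this freedom.

Section 2 contains three inequalities, Section 3 the assumptions, and Section 4 the theorems. The examples proving necessity are constructed in Section 5.

## 2. Notations and lemmas.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. The letter $C$ denotes constants which may change from line to line. An interval is a set of consecutive integers. Put $\mathcal F_n=\sigma(Y_k:k\le n)$, $\mathcal F^n=\sigma(Y_k:k\ge n)$ and

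$$\phi(\mathcal A,\mathcal B)=\sup_{B\in\mathcal B}\operatorname{ess\,sup}|P(B\mid\mathcal A)-P(B)|.$$

Let $\rho_{jk}$ be the maximal correlation of $Y_j$ and $Y_k$, with $\rho_{kk}=1$. We use two dependence conditions.

**D1:** $\rho_*=\sup_j\sum_k\rho_{jk}<\infty$.

**D2:** $\limsup_n\phi(\mathcal F_n,\mathcal F^{n+n_0})<1$ for some $n_0\ge1$.

For centered, square integrable $f_k(Y_k)$ we have

$$\Big\|\sum_{k\in J}f_k(Y_k)\Big\|^2\le\sum_{j,k\in J}\rho_{jk}\|f_j(Y_j)\|\,\|f_k(Y_k)\|\le\rho_*\sum_{k\in J}\|f_k(Y_k)\|^2. \tag{2.1}$$

The first lemma allows a parameter chosen from the past to be inserted in (2.1). Its proof adapts the arguments of Ottaviani and Hoffmann-Jørgensen, whose versions for $\phi<1$ are due to Iosifescu (see [6]) and Peligrad [14].

**LEMMA 1.** *Under D1 and D2 there are $n_1$ and $C$ with the following property. Let $n_1\le m\le q$, and let $U$ be an $\mathcal F_{m-1}$-measurable random vector. Let $f_k$ be Borel functions with $\mathrm Ef_k(u,Y_k)=0$ and $|f_k(u,y)|\le\ell_k(y)$ for all $u,y$. Then*

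$$\Big\|\max_{m\le n\le q}\Big|\sum_{k=m}^nf_k(U,Y_k)\Big|\Big\|^2\le C\sum_{k=m}^q\|\ell_k(Y_k)\|^2.$$

PROOF. Choose $\varepsilon>0$ and $n_1$ so that $\phi(\mathcal F_n,\mathcal F^{n+n_0})\le1-2\varepsilon$ for $n\ge n_1$. Put

$$\lambda^2=(\rho_*+n_0^2)/\varepsilon^2,\qquad s^2=\sum_{k=m}^q\|\ell_k(Y_k)\|^2,\qquad \ell^*=\max_{m\le k\le q}\ell_k(Y_k).$$

Then $\|\ell^*\|\le s$, and we may assume $0<s<\infty$.

Fix $u$ and $i\ge m$. Let $S_n=\sum_{k=i}^nf_k(u,Y_k)$, and let $\tau$ be the first $n$ with $|S_n|>3\lambda s$. By (2.1), the event

$$B_n=\Big\{\Big|\sum_{k=n+n_0}^qf_k(u,Y_k)\Big|\le\lambda s\Big\}$$

has probability at least $1-\varepsilon$. Hence $P(B_n\mid\mathcal F_n)\ge\varepsilon$. On $\{\tau=n\}\cap B_n$ we have $|S_q|+n_0\ell^*>2\lambda s$. Summing over $n$ and using Chebyshev's inequality gives $\varepsilon P(\tau\le q)\le(\rho_*+n_0^2)/\lambda^2$, that is,

$$P\Big(\max_{i\le n\le q}|S_n|>3\lambda s\Big)\le\varepsilon. \tag{2.2}$$

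Now let $T_n=\sum_{k=m}^nf_k(U,Y_k)$, $T^*=\max_{n\le q}|T_n|$ and $\Xi=n_0\ell^*+3\lambda s$. Almost surely, the conditional law of $(Y_{n+n_0},\dots,Y_q)$ given $\mathcal F_n$ differs from its unconditional law by at most $1-2\varepsilon$ on every Borel set. (It suffices to check this on a countable generating algebra.) Since $U$ is $\mathcal F_n$-measurable, (2.2) gives

$$P\Big(\max_{j\le q}\Big|\sum_{k=n+n_0}^jf_k(U,Y_k)\Big|>3\lambda s\ \Big|\ \mathcal F_n\Big)\le1-\varepsilon.$$

If $n$ is the first index with $|T_n|>x$ and the displayed event fails, then $T^*\le x+\Xi$. Therefore $P(T^*-\Xi>x)\le(1-\varepsilon)P(T^*>x)$ for all $x>0$. Integration against $2x\,dx$ yields

$$\|T^*\|\le\|\Xi\|+(1-\varepsilon)^{1/2}\|T^*\|.$$

Since $\|T^*\|<\infty$ and $\|\Xi\|\le Cs$, the lemma follows. ∎

The next lemma is the Rademacher–Menshov inequality.

**LEMMA 2.** *Let $q\le2^j$ and $b_i\ge0$. If $\|\sum_{i\in A}\zeta_i\|^2\le\sum_{i\in A}b_i$ for every interval $A\subset\{1,\dots,q\}$, then*

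$$\Big\|\max_{n\le q}\Big|\sum_{i\le n}\zeta_i\Big|\Big\|\le(j+1)\Big(\sum_{i\le q}b_i\Big)^{1/2}.$$

PROOF. Every initial segment is a disjoint union of dyadic intervals of distinct lengths. For each of the $j+1$ lengths, the largest absolute sum over a dyadic interval has norm at most $(\sum b_i)^{1/2}$. ∎

The third lemma is needed only for $N=1$. The dyadic comparisons used here and in Lemma 5 are of the kind introduced by Young [17] and applied to difference schemes by Davie [3]; see [12] for orthogonal series.

**LEMMA 3.** *Assume D1. Let $\{a_k\}$ be non-increasing with $\sum a_k^p<\infty$, where either $p=5/3$, or D2 holds and $1<p<2$. Let $c_k\ge0$ be summable, and let $\sup_k\|\ell_k(Y_k)\|<\infty$. Let $g_k(u,y)$ be Borel on $\mathbf R\times\mathbf R^M$, zero for $u\notin[0,1]$, and Lipschitz in $u$ with constant $\ell_k(y)$, with $\mathrm Eg_k(u,Y_k)=0$. Starting from a constant $v_m$, put*

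$$v_{k+1}=v_k+a_kg_k(v_k,Y_k)+c_k\qquad(k\ge m).$$

*Then $\mathrm E\sup_{k\ge m}|v_k-v_m|\to0$ as $m\to\infty$, uniformly in $\{g_k\}$.*

PROOF. For an interval $J$ put

$$S_J(u)=\sum_{k\in J}a_kg_k(u,Y_k),\qquad G_J^2=\int_0^1S_J'(u)^2\,du,\qquad v_J=v_{\min J}.$$

Applying (2.1) to difference quotients and using Fatou's lemma, we get $\|G_J\|^2\le C\sum_Ja_k^2$. Moreover

$$|S_J(u)|\le G_J,\qquad |S_J(u)-S_J(u')|\le G_J|u-u'|^{1/2}.$$

Let $m$ be large. Consider a non-empty interval $E=\{k\ge m:a/2<a_k\le a\}$ with $a=2^{-j}$. Its length $\nu$ satisfies $\nu a^p\le C$. For $0\le l\le\lceil\log_2\nu\rceil$, cut $E$ from the left into intervals of length $2^l$, the last possibly shorter. These are the intervals of level $l$. They satisfy $\|G_J\|\le Ch_l$, where $h_l=a2^{l/2}\le C$.

Put $B_{\{k\}}=c_k$. If $J$ has level $l+1$ and splits into $J_1<J_2$ of level $l$, put

$$B_J=B_{J_1}+B_{J_2}+|S_{J_2}(v_{J_2})-S_{J_2}(v_{J_1})|.$$

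An interval which does not split keeps its value of $B$. By induction,

$$|v_{1+\max J}-v_J-S_J(v_J)|\le B_J. \tag{2.3}$$

Put $v'=v_{J_1}+S_{J_1}(v_{J_1})$, so that $|v_{J_2}-v'|\le B_{J_1}$. By Schwarz's inequality,

$$\mathrm E|S_{J_2}(v_{J_2})-S_{J_2}(v')|\le Ch_l(\mathrm EB_{J_1})^{1/2}\le h_l^{2-p}\,\mathrm EB_{J_1}+Ch_l^p.$$

Since $|v'-v_{J_1}|\le G_{J_1}$, the Hölder and Lipschitz bounds for $S_{J_2}$ give

$$\mathrm E|S_{J_2}(v')-S_{J_2}(v_{J_1})|\le C\beta_l,\qquad\beta_l=\min(h_l^{3/2},\,a2^lh_l).$$

Under D2 we may instead take $\beta_l=h_l^2\le Ch_l^p$. To see this, apply Lemma 1 with $U=(v',v_{J_1})$ to the quotients $a_k\{g_k(u,y)-g_k(u',y)\}/|u-u'|$, set to zero when $u=u'$, and use Schwarz's inequality.

Let $r_l$ be the sum of $\mathrm EB_J$ over level $l$. At most $\nu2^{-l}$ intervals of level $l+1$ split, so

$$r_{l+1}\le(1+h_l^{2-p})r_l+C\nu2^{-l}(h_l^p+\beta_l).$$

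Here $\sum_lh_l^{2-p}\le C$ and $\sum_l2^{-l}h_l^p\le Ca^p$. In the case $p=5/3$,

$$\sum_l2^{-l}\beta_l=\sum_l\min(a^{3/2}2^{-l/4},\,a^22^{l/2})\le Ca^{5/3}.$$

Thus in both cases $\mathrm EB_E\le C\sum_E(c_k+a_k^p)$.

An initial segment of $E$ is a disjoint union of intervals of distinct levels, and their values $B_J$ add up to at most $B_E$. There are at most $C(1+j)$ levels, and on each level $\mathrm E\max_JG_J\le Ca\nu^{1/2}\le C2^{-j(1-p/2)}$. Hence (2.3) gives

$$\mathrm E\max_{k\in E}|v_{k+1}-v_E|\le C\sum_{k\in E}(c_k+a_k^p)+C(1+j)2^{-j(1-p/2)}.$$

Summing over the $j$ with $2^{-j-1}<a_m$ completes the proof. ∎

## 3. Assumptions.

Put $Z_n=X_n-\theta_n$ and $\Delta_n=|\theta_{n+1}-\theta_n|$. Below, $V_n\ge1$ and $L_n\ge0$ are Borel functions on $\mathbf R^M$ such that $V_n(Y_n)$ and $L_n(Y_n)$ are square integrable. We often omit the argument $Y_n$.

**H1:** $|\Phi_n(\theta_n+z,y)|\le V_n(y)(1+|z|)$.

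**H2:** There are $\varepsilon_n\to0$, real functions $\mu_n$ and Borel functions $\xi_n$ such that

$$\langle z,\Phi_n(\theta_n+z,y)\rangle\ge\mu_n(z)+\xi_n(z,y)\qquad\text{if }|z|>\varepsilon_n.$$

For all $z,z',y$ they satisfy $\mathrm E\xi_n(z,Y_n)=0$, $|\xi_n(0,y)|\le L_n(y)$ and

$$|\xi_n(z,y)-\xi_n(z',y)|\le L_n(y)(1+|z|+|z'|)|z-z'|.$$

**H3:** $\liminf_n\inf_{r\le|z|\le R}\mu_n(z)>0$ whenever $0<r<R$.

**H4:** $\Delta_n=o(a_n)$. Moreover, there are $R_0$ and a summable sequence $c_n\ge0$ such that $a_n\mu_n(z)-\Delta_n|z|\ge-c_n|z|^2$ for $|z|\ge R_0$ and all large $n$.

The next two assumptions are made only where stated.

**H5:** $\sup_n(\|V_n\|+\|L_n\|)<\infty$.

**H6:** For some $\alpha>0$ and $R_0$, we have $\mu_n(z)\ge\alpha|z|^2$ for $|z|\ge R_0$ and all large $n$.

For the gains we use the following conditions.

**A1:** $\sum a_n=\infty$.

**A2:** $\sum a_n^2\|V_n\|^2<\infty$, and for some non-increasing sequence $\delta_n>0$,

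$$\sum a_n\delta_n\|V_n\|<\infty,\qquad\sum a_n^2\delta_n^{-1}\|L_n\|^2<\infty.$$

**A3:** $\sum a_ja_k\rho_{jk}<\infty$, the sum being over all $j\le k$ with $a_j+\dots+a_{k-1}<1$.

REMARKS. (1) Suppose that $\Phi_n-M_n$ is Lipschitz in $x$, and that its Lipschitz constant and its value at $\theta_n$ are square integrable. Then H2 holds with $\mu_n(z)=\langle z,M_n(\theta_n+z)\rangle$. No continuity of $M_n$ is needed.

Given $\Delta_n=o(a_n)$, the rest of H4 holds if $\mu_n(z)\ge\alpha|z|$ for large $|z|$ and $n$. It also holds if $\mu_n\ge0$ and $\sum\Delta_n<\infty$.

(2) *The hypotheses of Theorem 1 of [15] imply A1, A2, H1 to H4, D1 and D2.* In this remark the labels prefixed by W, the sequence $\delta_n$, and the symbols $\alpha_0,\alpha_n,\beta_n,F_n,G_n,K_i$ are those of [15]. Take

$$V_n=(1+\alpha_n+\beta_n)^{1/2},\qquad L_n=(K_3+K_4)|G_n-\mathrm EG_n|_0,$$

$$\xi_n(z,y)=\langle F_n(\theta_n+z),G_n(y)-\mathrm EG_n\rangle_0,$$

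$$\mu_n(z)=\alpha_0|z|^2-|\mathrm EG_n|_0(K_1|z|^2+K_2|z|+K_3).$$

Then H1 to H4 follow from W-B1, W-B3(i),(ii), W-B4(i), W-B5(i) and W-B7. Conditions W-A2 and W-B5 give $\sum a_n\delta_n^3\|V_n\|^2<\infty$. By W-A3, $\sum a_n^2\|V_n\|^2<\infty$. By Schwarz's inequality and W-A2, $\sum a_n\delta_n^2\|V_n\|<\infty$. Together with W-B4(ii), this is A2 for the sequence $\delta_n^2$.

Finally, D2 is W-B6(i), and D1 follows from W-B6(ii) and the inequality $\rho\le2\phi^{1/2}$ ([15, Lemma 4]). Conditions W-A4, W-B2 and W-B3(iii)–(vi) are not used.

(3) A3 implies $\sum a_n^2<\infty$, and under D1 the two are equivalent, by the second inequality in (2.1).

Suppose that $a_n=n^{-\gamma}$ with $1/2<\gamma\le1$, and that $\rho_{jk}\le\rho(|j-k|)$. The pairs in A3 satisfy $k<ej$ and $k>(k-j)^{1/\gamma}$. Hence A3 follows from

$$\sum_i\rho(i)\,i^{1/\gamma-2}<\infty. \tag{3.1}$$

For $\gamma=1$ this is the series in the strong law of R. Lyons [11].

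## 4. Results.

In Lemmas 4 and 5 we assume A1, H1 to H4 and $\sum a_n^2\|V_n\|^2<\infty$. The hypotheses of Theorems 1 to 3 imply these conditions. Enlarging finitely many $V_n$, we may suppose $\Delta_n\le e_n$, where $e_n=a_nV_n(Y_n)$. Then $\sum e_n^2<\infty$ a.s., and

$$|Z_{n+1}-Z_n|\le2e_n(1+|Z_n|). \tag{4.1}$$

Call a sequence $(g_k,U_k)$ *admissible* if it has the following two properties.

- $g_k$ is a real Borel function on $\mathbf R^N\times\mathbf R^M$ with $\mathrm Eg_k(u,Y_k)=0$. It is bounded by $L_k(y)$ and Lipschitz in $u$ with constant $L_k(y)$.
- $U_k$ is $\mathcal F_{k-1}$-measurable, $|U_k|\le1$, and $|U_{k+1}-U_k|\le8e_k$.

For $\eta\ge0$ put

$$\Omega_m(\eta)=\sup_{m\le i\le n}\Big(\Big|\sum_{k=i}^na_kg_k(U_k,Y_k)\Big|-\eta\sum_{k=i}^na_k\Big)^+.$$

We say that $(\mathrm N_\eta)$ holds if $\Omega_m(\eta)\to0$ in probability as $m\to\infty$, uniformly over admissible sequences. Clearly $(\mathrm N_0)$ implies every $(\mathrm N_\eta)$.

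**LEMMA 4.** *Suppose that $(\mathrm N_\eta)$ holds for every $\eta>0$.*

(a) *Then $Z_n\to0$ a.s. on $\{\sup_n|Z_n|<\infty\}$.*

(b) *If also $(\mathrm N_0)$ or H6 holds, then $\sup_n|Z_n|<\infty$ a.s.*

PROOF. Let $w$ be smooth and non-decreasing, with $w'$ compactly supported in $(0,1)$, and let $W(u)=w(|u|^2)$. For $R\ge1$ put

$$u_k=Z_k/R,\qquad U_k=\frac{u_k}{\max(1,|u_k|)},\qquad g_k(u,y)=\frac{2w'(|u|^2)}{KR^2}\,\xi_k(Ru,y).$$

Inequality (4.1) holds also for $u_k$, and $|U_{k+1}-U_k|\le2|u_{k+1}-u_k|/\max(1,|u_k|)\le8e_k$. By H2, the sequence $(g_k,U_k)$ is admissible for a constant $K$ depending on $w$ but not on $R$. Also $g_k(u_k,y)=g_k(U_k,y)$.

After enlarging $K$ we have

$$W(u_{k+1})\le W(u_k)+\langle\nabla W(u_k),u_{k+1}-u_k\rangle+Ke_k^2.$$

For $|u_k|<1$ this is Taylor's formula. For $|u_k|\ge1$ it holds because $u_k$ maximizes $W$.

Put $h_k=a_k\mu_k(Z_k)-\Delta_k|Z_k|$. By H2, for $m\le i\le n$ and $m$ large independently of $R$,

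$$W(u_{n+1})-W(u_i)\le\sum_{k=i}^n\Big\{K\eta a_k-\frac{2w'(|u_k|^2)h_k}{R^2}\Big\}+K\Omega_m(\eta)+K\sum_{k\ge m}e_k^2. \tag{4.2}$$

(a) Fix an integer $R$ and a rational $r\in(0,1/4)$, and take $w'=1$ on $[r^2/4,1/4]$. We argue on the event $\{\sup_k|u_k|\le1/2\}$. By H3 and H4 there is $\kappa>0$ such that $h_k\ge\kappa R^2a_k$ whenever $k$ is large and $|u_k|\ge r/2$. Take $\eta=\kappa/K$. Being monotone in $m$, $\Omega_m(\eta)$ tends to zero a.s.

If $|u_k|\ge r/2$ for $i\le k\le n$, then (4.2) gives

$$|u_{n+1}|^2\le|u_i|^2-\kappa\sum_{k=i}^na_k+o(1)\qquad(i\to\infty),$$

provided also $|u_{n+1}|\ge r/2$. By A1, $|u_k|\le r$ infinitely often.

If $|u_{n+1}|>r$, apply the same inequality with $i$ the last index at which $|u_i|\le r$. This is allowed for large $n$, since $e_i\to0$ gives $|u_i|\ge r/2$. We obtain $\limsup|u_n|\le r$. As $r$ and $R$ are arbitrary, (a) follows.

(b) Let $\mathcal C_{m,R}$ be the event that, for some $m\le i\le n$,

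$$|u_i|\le\tfrac14,\qquad|u_{n+1}|\ge\tfrac12,\qquad\tfrac1{10}\le|u_k|\le\tfrac12\ \text{ and }\ e_k\le\tfrac1{40}\quad(i\le k\le n).$$

When $|u_k|\le1/2$ and $e_k\le1/40$, the next step has length at most $3/40$. Take the first passage beyond $1/2$ after time $m$, and the last preceding visit to $\{|u|\le1/4\}$. This shows that

$$P(\sup_n|Z_n|=\infty)\le P(|Z_m|>R/4)+P\big(\sup_{k\ge m}e_k>\tfrac1{40}\big)+P(\mathcal C_{m,R}).$$

So the iterates are a.s. bounded as soon as

$$\lim_{m\to\infty}\limsup_{R\to\infty}P(\mathcal C_{m,R})=0. \tag{4.3}$$

Take $w'=1$ on $[1/100,3/4]$, and let $m$ and $R$ be large. On $\mathcal C_{m,R}$ the left side of (4.2) is at least $3/16$.

Under $(\mathrm N_0)$, take $\eta=0$ and use $h_k\ge-c_kR^2$. Under H6 we have $h_k\ge\alpha R^2a_k/200$, and we take $\eta=\alpha/(100K)$. In both cases $\mathcal C_{m,R}$ implies

$$\tfrac3{16}\le2\sum_{k\ge m}c_k+K\Omega_m(\eta)+K\sum_{k\ge m}e_k^2.$$

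The right side tends to zero in probability, uniformly in $R$. This proves (4.3). ∎

**LEMMA 5.** (a) *D1, D2 and A2 imply $(\mathrm N_0)$.*

(b) *If $N\ge2$, D1 and H5 hold, and $\{a_n\}$ is non-increasing with $\sum a_n^{(N+2)/(N+1)}<\infty$, then $(\mathrm N_0)$ holds.*

(c) *H5 and A3 imply $(\mathrm N_\eta)$ for every $\eta>0$.*

PROOF. All constants below are independent of the admissible sequence. Put $t_k=\sum_{j<k}a_j\|V_j\|$. An *$l$-block* is a non-empty set of the form $\{k:i2^{-l}\le t_k<(i+1)2^{-l}\}$. For fixed $l$, every sufficiently late $l$-block $J$ satisfies

$$2^{-l-1}\le\sum_Ja_k\|V_k\|\le2^{-l+1}. \tag{4.4}$$

Let $Q_l=2^{-l}\mathbf Z^N\cap[-1,1]^N$. For $k$ in an $l$-block $J$, let $U_k^l\in Q_l$ be obtained by rounding down the coordinates of $U_{\min J}$. Then $\|U_k-U_k^l\|\le C2^{-l}$. Omitting $Y_k$, write

$$g_k(U_k)=g_k(U_k^0)+\sum_{l=1}^d\{g_k(U_k^l)-g_k(U_k^{l-1})\}+\{g_k(U_k)-g_k(U_k^d)\}. \tag{4.5}$$

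On an $l$-block $J$, the pair $(U_k^l,U_k^{l-1})$ does not depend on $k$ and is $\mathcal F_{\min J-1}$-measurable. The distance between its two points has norm at most $C2^{-l}$.

Put $s_J^2=\sum_Ja_k^2\|L_k\|^2$. For a $0$-block $I$ put

$$D_I=\max_{n\in I}\Big|\sum_{k\in I,\,k\le n}a_kg_k(U_k,Y_k)\Big|.$$

The last term of (4.5) contributes at most $C2^{-d}\sum_Ia_k\|L_k\|$ to $\mathrm ED_I$. The $l$-blocks $J\subset I$ number at most $2^l$, so $\sum_Js_J\le2^{l/2}s_I$. Finally, $\Omega_m(0)\le2\sum D_I$, summed over the $0$-blocks meeting $[m,\infty)$. For (a) and (b) it therefore suffices to bound $\mathrm ED_I$, for late $I$, by the terms of a fixed convergent series.

(a) By Lemma 1, the first term of (4.5) contributes at most $Cs_I$. On an $l$-block $J$, apply Lemma 1 to the quotients $a_k\{g_k(u,y)-g_k(u',y)\}/|u-u'|$ and use Schwarz's inequality. The $l$-th difference in (4.5) then contributes at most $C2^{-l}s_J$ on $J$, hence at most $C2^{-l/2}s_I$ on $I$. Letting $d\to\infty$ gives $\mathrm ED_I\le Cs_I$.

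Let $\delta_I=\delta_{\min I}$, and let $I^-$ be the preceding $0$-block. By monotonicity and (4.4),

$$s_I\le\delta_I+\frac{s_I^2}{\delta_I}\le2\sum_{I^-}a_k\delta_k\|V_k\|+\sum_Ia_k^2\delta_k^{-1}\|L_k\|^2.$$

This is summable over $I$ by A2.

(b) Put $\bar a=a_{\min I}$, so that $s_I^2\le C\bar a$. A partial sum over $I$ consists of complete $d$-blocks and part of one more $d$-block. That part is at most $\max_J\sum_Ja_kL_k$, where $J$ runs over the $d$-blocks in $I$. Centering $L_k$ and using (2.1) and H5, we see that this maximum has expectation at most $C(2^{-d}+\bar a+s_I)$.

For the complete $d$-blocks we use (4.5). Let $J\subset I$ be an $l$-block, $1\le l\le d$, and put

$$\Theta_J=\max_{u,u'}\max_{J'}\Big|\sum_{k\in J'}a_k\{g_k(u,Y_k)-g_k(u',Y_k)\}\Big|.$$

Here $u,u'$ are nearest neighbours in $Q_l$, and $J'$ runs over the initial segments of $J$ which are unions of $d$-blocks. There are at most $C2^{lN}$ pairs $u,u'$. By (2.1) and Lemma 2,

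$$\|\Theta_J\|\le C(d-l+1)2^{lN/2}2^{-l}s_J.$$

The points $U_k^l$ and $U_k^{l-1}$ are joined in $Q_l$ by a path of at most $\sqrt N\,2^l|U_k^l-U_k^{l-1}|$ edges, and this number has bounded $L^2$ norm. By Schwarz's inequality, the $l$-th difference contributes at most $C(d-l+1)2^{l(N-1)/2}s_I$ on $I$. Since $Q_0$ has $3^N$ points, the first term of (4.5) contributes at most $C(d+1)s_I$.

As $N\ge2$, summation over $l$ gives

$$\mathrm ED_I\le C\big(2^{d(N-1)/2}\bar a^{1/2}+2^{-d}\big).$$

Choose $d$ with $2^{-d}\le\bar a^{1/(N+1)}<2^{1-d}$. By monotonicity, (4.4) and H5,

$$\mathrm ED_I\le C\bar a^{1/(N+1)}\le C\sum_{I^-}a_k^{(N+2)/(N+1)},$$

which is summable over $I$.

(c) As in Etemadi's proof of the strong law [4], positivity replaces a maximal inequality. Fix $d$. For a $d$-block $J$ put

$$A_J=\max_{u\in Q_d}\Big|\sum_Ja_kg_k(u,Y_k)\Big|+\Big|\sum_Ja_k(L_k-\mathrm EL_k)\Big|+\Big|\sum_Ja_k(V_k-\mathrm EV_k)\Big|.$$

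The first inequality in (2.1) gives $\mathrm EA_J^2\le C_d\sum_{j,k\in J}a_ja_k\rho_{jk}$, which is summable over $J$ by A3. Thus, with probability tending to one uniformly, $A_J\le4^{-d}$ for every $d$-block meeting $[m,\infty)$.

On this event $\sum_Ja_kL_k$, $\sum_Je_k$ and $\max_J|U_k-U_k^d|$ are all at most $C2^{-d}$, with $C$ independent of $d$. Consequently

$$\Big|\sum_Ja_kg_k(U_k,Y_k)\Big|\le C4^{-d}\le C2^{-d}\sum_Ja_k,$$

and a sum over part of $J$ is at most $C2^{-d}$. Any interval consists of complete blocks and at most two parts of blocks. Hence $\Omega_m(\eta)\le C2^{-d}$ once $C2^{-d}\le\eta$. Since $d$ is arbitrarily large, $(\mathrm N_\eta)$ holds. ∎

By Remark (2), the following theorem contains Theorem 1 of [15].

**THEOREM 1.** *Under A1, A2, H1 to H4, D1 and D2, $|X_n-\theta_n|\to0$ a.s.*

PROOF. Combine Lemma 5(a) and Lemma 4. ∎

Put $p_1=5/3$, and $p_N=(N+2)/(N+1)$ for $N\ge2$.

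**THEOREM 2.** *Assume A1, H1 to H5 and D1, and let $\{a_n\}$ be non-increasing. Then $|X_n-\theta_n|\to0$ a.s. in each of the following cases.*

(i) $\sum a_n^{p_N}<\infty$.

(ii) *D2 holds and $\sum a_n^{3/2}<\infty$.*

(iii) *D2 holds, $N=1$, and $\sum a_n^p<\infty$ for some $p\in(1,2)$.*

PROOF. Case (ii) is Theorem 1 with $\delta_n=a_n^{1/2}$. Case (i) for $N\ge2$ follows from Lemma 5(b) and Lemma 4.

In the remaining cases $N=1$. Since A3 holds, Lemma 5(c) and Lemma 4(a) reduce the claim to (4.3). Let $\psi$ be smooth, equal to $1$ on $[1/10,1/2]$ and supported in $[1/20,1]$. Put

$$g_k^\pm(u,y)=-\frac{\psi(u)\,\xi_k(\pm Ru,y)}{R^2u},$$

with value $0$ at $u=0$. These functions have Lipschitz constant $KL_k(y)$, with $K$ independent of $R\ge1$. Let $v_k^\pm$ be the corresponding sequences of Lemma 3, with $v_m^\pm=1/3$ and with $c_k$ from H4.

With probability tending to one as $m\to\infty$, uniformly in $R$, we have

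$$\tfrac14<v_k^\pm<\tfrac12\quad\text{and}\quad Ka_kL_k\le1\qquad\text{for all }k\ge m. \tag{4.6}$$

On $\mathcal C_{m,R}$ the numbers $u_i,\dots,u_{n+1}$ have a common sign $\pm$, because the steps are shorter than $1/10$. For large $m$ and $R$, H2 and H4 give

$$|u_{k+1}|\le|u_k|+a_kg_k^\pm(|u_k|,Y_k)+c_k\qquad(i\le k\le n).$$

Under (4.6) the right side is a non-decreasing function of $|u_k|$, and $|u_i|<v_i^\pm$. Induction gives $|u_{n+1}|\le v_{n+1}^\pm<1/2$, a contradiction. So $\mathcal C_{m,R}$ and (4.6) are incompatible, and (4.3) follows. ∎

**THEOREM 3.** *Under A1, A3 and H1 to H6, $|X_n-\theta_n|\to0$ a.s. In particular, A3 may be replaced by D1 and $\sum a_n^2<\infty$.*

PROOF. Combine Lemma 5(c), Lemma 4 and Remark (3). ∎

The converse statements are proved in the next section.

**THEOREM 4.** *Let $\{a_n\}$ be non-increasing and satisfy A1. In each of the following cases there is a model satisfying H1 to H5, with $\theta_n=0$ and $P(X_n\to0)<1$.*

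(a) *$\sum a_n^2=\infty$. The $Y_n$ can be taken independent, with H6 also satisfied.*

(b) *$N\ge2$ and $\sum a_n^{3/2}=\infty$. The $Y_n$ can be taken pairwise independent, with $\sup_n\phi(\mathcal F_n,\mathcal F^{n+k})\to0$ as $k\to\infty$.*

(c) *$\sum a_n^{p_N}=\infty$. The $Y_n$ can be taken pairwise independent.*

*If $\sum a_n^2<\infty$ in (b) or (c), then the $Y_n$ can be taken to be fair signs, $V_n$ and $L_n$ to be bounded by a constant, and $|X_n|\to\infty$ with positive probability.*

## 5. Examples.

**EXAMPLE 1** (Theorem 4(a)). Let $\Phi_n(x,y)=x-y$, let $\mathbf e$ be a unit vector, and put $b_n=\min(a_n,1)$. Let the $Y_n$ be independent, equal to $\pm\mathbf e/b_n$ with probability $b_n^2/2$ each, and zero otherwise. Then H1 to H6 hold. If $\sum a_n^2=\infty$, then a.s. $|a_nY_n|\ge1$ infinitely often, which excludes $X_n\to0$.

The same $\Phi_n$ shows that (3.1) is sharp. Let $a_n=n^{-\gamma}$ with $1/2<\gamma\le1$, and let $\rho(i)\in[0,1]$ be non-increasing and violate (3.1). Use independent blocks $[n_j,n_{j+1})$, where $n_1=1$ and $n_{j+1}=n_j+\lceil n_j^\gamma\rceil$. In block $j$ let the $Y_n$ be fair signs times $\mathbf e$, all equal with probability $\pi_j=\rho(\lceil n_j^\gamma\rceil)$ and independent otherwise.

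Then $\rho_{jk}\le\rho(|j-k|)$ for $j\ne k$, and

$$2\sum_j\pi_j\ge\sum_nn^{-\gamma}\rho(\lceil n^\gamma\rceil)=\infty.$$

So a.s. infinitely many blocks are constant. The sum of $a_n$ over a block lies between two positive constants, so $X_n\to0$ is impossible.

By Example 1, we may assume from now on that $\sum a_n^2<\infty$. We may also assume $a_1\le1/2$, by using $\Phi_n(x,y)=x/(2a_n)$ and independent signs at finitely many initial times. We build orbits $x_{n+1}=T_n(x_n,Y_n)$ from Borel maps of two types, with a constant $C$ independent of $n$.

**(I)** $|T_n(x,y)|\le|x|$ and $|T_n(x,y)-x|\le Ca_n|x|$.

**(II)** $T_n(x,y)=(1+a_nf_n(x)y)x$, where $|f_n|\le C$ and $|x|^2f_n(x)$ is $Cr$-Lipschitz on $\{|x|\le r\}$ for every $r$.

A map of type (I) is taken to be the identity wherever it is not prescribed.

**LEMMA 6.** *Let the $Y_n$ be fair signs, let each $T_n$ be of type (I) or (II), and let $x_1$ be constant. If $P(|x_n|\to\infty)>0$, then there is a model with these observations which satisfies H1 to H5 with bounded $V_n$ and $L_n$, has $0$ as the only root of every $M_n$, and has $P(|X_n|\to\infty)>0$.*

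PROOF. The products $\lambda_n=\prod_{k<n}(1-a_k^2)$ decrease to a positive limit. By Egorov's theorem there are numbers $R_n\ge0$, tending to infinity, such that with positive probability $\lambda_n|x_n|>R_n$ whenever $R_n>0$. Put $X_1=x_1$ and

$$\Phi_n(x,y)=a_n^{-1}\{x-\lambda_{n+1}T_n(x/\lambda_n,y)\}+x\,1_{\{|x|\le R_n\}}.$$

On that event $X_n=\lambda_nx_n$ for all $n$.

Condition H1 holds with a constant $V_n$. Condition H2 holds with

$$\mu_n(z)=(a_n+1_{\{|z|\le R_n\}})|z|^2,$$

where $\xi_n=0$ for type (I) and $\xi_n(z,y)=-(1-a_n^2)|z|^2f_n(z/\lambda_n)y$ for type (II). The remaining assertions follow at once. ∎

**EXAMPLE 2** (Theorem 4(b)). The orbit moves in the plane of the first two coordinates, starting from the unit vector of polar angle $\vartheta=0$. Put $f(x)=2x^1x^2/|x|^2$, with $f(0)=0$. In this plane $f=\sin2\vartheta$.

Time is divided into deterministic cycles. Cycle $j$ starts at $n=n_j$ and has four stages.

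1. Rotate to the angle $a_{n+1}Y_n$, and then to the angle $a_{n+1}\sigma_j$, where $\sigma_j=Y_nY_{n+1}$.
2. Increase $|\vartheta|$ by $a_k$ at each time $k$, with a possibly shorter last step, until $\vartheta=\sigma_j\pi/4$.
3. Apply the map of type (II) with $f_k=f$ on an interval $J_j$ with $1\le\sum_{J_j}a_k\le2$.
4. Rotate back to $\vartheta=0$ at the same speed as in stage 2.

Each rotation is determined by the current position and observation, so it is of type (I). The sum of $a_k$ over a cycle is bounded.

Put $S_j=\sum_{J_j}a_kY_k$ and $s_j^2=\sum_{J_j}a_k^2$. Since $s_j^2\ge a_{n_{j+1}}$, the sum of $a_k^{3/2}$ over cycle $j+1$ is at most $Cs_j$. Hence $\sum s_j=\infty$. Choose $\epsilon_j\in(0,1/4]$ with $\epsilon_j\to0$ and $\sum\epsilon_js_j=\infty$.

Let different cycles be independent. Let the signs of cycle $j$ have the density

$$1+\epsilon_j\sigma_j\operatorname{sgn}S_j$$

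with respect to the uniform law, where $\operatorname{sgn}0=0$. The perturbation vanishes when we sum out either factor of $\sigma_j$, or all the signs in $J_j$. Thus the $Y_n$ are pairwise independent fair signs.

If $n$ lies in cycle $j$ and $B\in\mathcal F^{n+1}$, the bounds on the density give

$$P(B\mid\mathcal F_n)\ge\frac{1-\epsilon_j}{(1+\epsilon_j)^2}P(B)\ge(1-3\epsilon_j)P(B).$$

Applying this also to the complement of $B$ gives $\phi(\mathcal F_n,\mathcal F^{n+k})\le3\epsilon_j$. The coefficient is zero if $n+k$ lies in a later cycle. Hence $\sup_n\phi(\mathcal F_n,\mathcal F^{n+k})\to0$.

During cycle $j$, $\log|x_n|$ increases by

$$\sum_{J_j}\log(1+a_k\sigma_jY_k)\ge\sigma_jS_j-s_j^2.$$

The variables $\sigma_jS_j$ are independent, with variances at most $s_j^2$, and $\sum s_j^2<\infty$. The mean of $\sigma_jS_j$ is $\epsilon_j$ times the mean of $|S_j|$ under the uniform law. By Khintchine's inequality it is at least $\epsilon_js_j/\sqrt3$. Therefore $\sum\sigma_jS_j=+\infty$ a.s. The variation of $\log|x_n|$ within a cycle is bounded, so $|x_n|\to\infty$ a.s., and Lemma 6 applies.

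**EXAMPLE 3** (Theorem 4(c)). The idea is to store binary digits in the position. Products of the corresponding signs are pairwise independent, as in the Walsh system, yet the position predicts all of them.

Put $\kappa=N+1$ if $N\ge2$, and $\kappa=3/2$ if $N=1$. Then $p_N=1+1/\kappa$ and $\kappa>N$. The finite intervals

$$E_d=\{n:2^{-\kappa d}\le a_n<2^{-\kappa(d-1)}\},\qquad d\ge1,$$

partition the time axis. On $[-1,2]^N$ define the bi-Lipschitz map

$$\Gamma(u)=(3-u^1)\frac{(1,u^2,\dots,u^N)}{|(1,u^2,\dots,u^N)|}.$$

The orbit will be $x_n=\Lambda_n\Gamma(u_n)$, with deterministic $\Lambda_n$, $\Lambda_1=1$ and $u_1=0$. A move of $u$ by at most $a_n$ is of type (I), provided that it does not decrease $u^1$ and is determined by $u$ and $Y_n$. All auxiliary random elements introduced below are independent. Whenever $Y_n$ is not specified, it is a new fair sign.

*Writing a digit.* Let $b_{il}$, for $1\le i\le N$ and $l\ge1$, be fair bits. They are written in order of increasing $l$. To write $b_{il}$, observe $Y_n=(-1)^{b_{il}}$ at the first step. Increase $u^i$ by $b_{il}2^{-l}$, in steps $b_{il}a_n$ with a possibly shorter last step. The duration does not depend on the bit. After the first step the bit can be read from $u^i$, so all these moves are of type (I). We say that the depth is $d$ when $u^i=\sum_{l\le d}b_{il}2^{-l}$ for all $i$.

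*A cycle at depth $d$.* A cycle takes place inside $E_d$ and uses a new fair sign $\chi$. It has three stages.

1. Move $u^N$ by $\chi2^{-d-2}$.
2. For each non-empty set $A\subset\{(i,l):i\le N,\ l\le d\}$, make one step with the observation
$$Y_n=\chi\prod_{(i,l)\in A}(-1)^{b_{il}}.$$
Keep $u$ fixed, and put $\Lambda_{n+1}=(1+2^{-d}a_n)\Lambda_n$.
3. Undo the move of stage 1.

Stage 2 is of type (II). Indeed, the possible values of $u$ are $2^{-d-1}$-separated, and they determine $\chi$ and the digits. So $2^{-d}Y_n$ is a $C$-Lipschitz function of $\Gamma(u_n)$. Extend it to a bounded $C$-Lipschitz function $\tilde f_n$ vanishing for $|x|\ge5$, and put $f_n(x)=\tilde f_n(x/\Lambda_n)$. This $f_n$ meets the requirements of (II), and $f_n(x_n)Y_n=2^{-d}$.

For $N\ge2$, stages 1 and 3 each consist of $2^{Nd}$ equal steps, of length $2^{-\kappa d-2}\le a_n$. The sign $\chi$ is observed at the first step of stage 1 and is afterwards read from the position. These moves leave $u^1$ unchanged, so they are of type (I).

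For $N=1$ the moves must be made by the noise. Put $q=\lceil2^{d/2}\rceil$, and let $(\zeta_1,\dots,\zeta_{q^2})$ be a new vector, uniform among the sign vectors with sum $q$. Squaring this sum shows that $\mathrm E\zeta_j\zeta_k=0$ for $j\ne k$. Let $\sigma$ be a single fair sign, common to all cycles.

The observations are $\chi\zeta_k$ in stage 1 and $\sigma\chi\zeta_k$ in stage 3. Each step moves $u$ by $tY_n$, where $t=2^{-d-2}/q\le a_n$. This is of type (II), with $\tilde f_n(x)=-t/(a_nx)$ on $[1,4]$, extended and rescaled as before. On the event $\{\sigma=-1\}$, stage 3 undoes stage 1 in every cycle, and $u$ stays in $[-1,2]$. The observations are given by the same formulas when $\sigma=1$, but we do not follow the orbit in that case.

*Pairwise independence.* Every $Y_n$ is a fair sign, so it suffices to check that $\mathrm EY_jY_k=0$ for $j\ne k$. If the two signs do not both contain the same $\chi$, their product contains a fair sign independent of its other factors. If they do, their product contains some $(-1)^{b_{il}}$ exactly once, or contains $\sigma$ exactly once, or equals $\zeta_i\zeta_{i'}$ with $i\ne i'$. In every case the mean is zero.

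*The schedule.* Suppose that no operation is in progress at a time $n\in E_d$. If some digit with $l\le d$ is unwritten, write the next one. Otherwise run a cycle, if it fits into $E_d$. If it does not fit, leave $x$ unchanged for the rest of $E_d$.

A cycle has at most $9\cdot2^{Nd}$ steps, and at least $1/18$ of them belong to stage 2. The sum of $a_n$ over the writing of $b_{il}$ is at most $3\cdot2^{-l}$. Its sum over the idle times in $E_d$ is at most $C2^{(N-\kappa)d}$. Both bounds are summable, so $\sum a_n^{p_N}$ still diverges when restricted to the cycles.

On $E_d$ the gains vary by a bounded factor, and $2^{-d}a_n$ is comparable to $a_n^{p_N}$. Hence the sum of $2^{-d}a_n$ over all steps of stage 2 diverges, and $\Lambda_n\to\infty$. Since $|\Gamma|\ge1$, we have $|x_n|\to\infty$ with probability at least $1/2$. Lemma 6 now completes the proof of Theorem 4. ∎

## References

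[1] BENVENISTE, A., MÉTIVIER, M. and PRIOURET, P., *Adaptive Algorithms and Stochastic Approximations*, Springer, Berlin, 1990.

[2] BORODIN, A. N., *A stochastic approximation procedure in the case of weakly dependent observations*, Theory Probab. Appl., **24** (1979), 34–52.

[3] DAVIE, A. M., *Differential equations driven by rough paths: an approach via discrete approximation*, Appl. Math. Res. Express (2007).

[4] ETEMADI, N., *An elementary proof of the strong law of large numbers*, Z. Wahrsch. Verw. Gebiete, **55** (1981), 119–122.

[5] GLADYSHEV, E. G., *On stochastic approximation*, Theory Probab. Appl., **10** (1965), 275–278.

[6] IOSIFESCU, M. and THEODORESCU, R., *Random Processes and Learning*, Springer, New York, 1969.

[7] KUSHNER, H. J. and CLARK, D. S., *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.

[8] LARUELLE, S. and PAGÈS, G., *Stochastic approximation with averaging innovation applied to finance*, Monte Carlo Methods Appl., **18** (2012), 1–51.

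[9] LAUAND, C. K. and MEYN, S., *Revisiting step-size assumptions in stochastic approximation*, arXiv:2405.17834.

[10] LIU, S. D., CHEN, S. and ZHANG, S., *The ODE method for stochastic approximation and reinforcement learning with Markovian noise*, J. Mach. Learn. Res., **26** (2025).

[11] LYONS, R., *Strong laws of large numbers for weakly correlated random variables*, Michigan Math. J., **35** (1988), 353–359.

[12] LYONS, T. J. and YANG, D., *The partial sum process of orthogonal expansions as geometric rough process with Fourier series as an example*, arXiv:1109.1072.

[13] NGUYEN, H. H., NGUYEN, Q., NGUYEN, A. D. and MAGULURI, S. T., *Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size*, arXiv:2602.10580.

[14] PELIGRAD, M., *An invariance principle for φ-mixing sequences*, Ann. Probab., **13** (1985), 1304–1313.

[15] WATANABE, M., *A stochastic approximation with a sequence of dependent random variables*, Bull. Math. Statist., **19** (3/4) (1981), 25–42.

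[16] WATANABE, M., *A stochastic approximation from dependent observations*, Z. Wahrsch. Verw. Gebiete, **62** (1983), 279–292.

[17] YOUNG, L. C., *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math., **67** (1936), 251–282.
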